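\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\CICE}{\ensuremath{\mathrm{CIC}_E}}
\newcommand{\Elim}{\mathrm{Elim}}
\newcommand{\SN}{\mathrm{SN}}
\newcommand{\nat}{\mathbf{nat}}
\newcommand{\vect}{\mathbf{vec}}
\newcommand{\nil}{\mathbf{nil}}
\newcommand{\rev}{\mathbf{rev}}
\newcommand{\hd}{\mathbf{hd}}
\newcommand{\tl}{\mathbf{tl}}
\newcommand{\monus}{\mathbin{\dot{-}}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\el}[1]{\langle #1\rangle}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
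\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\head}[1]{\smallskip\noindent{\bf #1}}

\begin{document}

\title{Building Dependent Algebras and Quantified Hypotheses\\ into a Calculus of Inductive Constructions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Calculus of Congruent Inductive Constructions (CCIC) and in Coq Modulo Theory, conversion calls a decision procedure for a first-order theory whose sorts do not depend on terms. We treat dependent algebras, that is, generalized algebraic theories, equations between sorts included, with weak and strong eliminators that compute modulo the theory. We assume that fresh variables create no equations, that no sort identifies two fresh variables, and that the constructors used for elimination are disjoint, are well founded and have total destructors. The calculus is then strongly normalizing, and type-checking is decidable if and only if equality in the algebra is. Type-checking is also decidable under a satisfiable Presburger hypothesis together with universally quantified shift equations such as $f(x+n)=f(x)$, where $f$ takes its values in any type or is a family of types.

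The underlying calculus is impredicative, with small finitary inductive families and no universe hierarchy. Hypotheses are global. We show that CCIC's abstraction over hypotheses is incompatible with a decidable, consistent conversion that is an equivalence stable under substitution.
\end{abstract}

\section{Introduction}

The kernel of a proof assistant based on type theory silently identifies convertible types. Every other equality has to be proved and then used through an explicit cast. The difference is felt most with indexed data. For vectors $u$ and $v$ of lengths $n$ and $m$, the law
\[
\rev(u\cdot v)=\rev(v)\cdot\rev(u)
\]
cannot be stated without a cast in the Calculus of Inductive Constructions (CIC), since its two sides have lengths $n+m$ and $m+n$.

Blanqui, Jouannaud and Strub \cite{bjs07,bjs08} proposed to let conversion call a first-order decision procedure, which also receives equations found among the user's hypotheses. The main theorem of \cite{bjs08} asserts that type-checking is decidable in the resulting calculus, CCIC. With Presburger arithmetic built in, the two lengths above become convertible. The law itself remains out of reach of conversion, because it belongs to a \emph{dependent} algebra, whose sorts are indexed by terms. The conclusion of \cite{bjs08} leaves such algebras open, and observes that they need a stronger conversion on the argument of an eliminator. A second restriction concerns hypotheses, which must be quantifier-free. The equation $\lambda x.\,f\,x=\lambda x.\,f\,(x+2)$ is given in \cite[Section 2.5]{bjs08} as one to be excluded for the sake of decidability.

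Coq Modulo Theory \cite{strub10} made eliminators compute modulo the theory. Universes were added in \cite{coqmtu}, and strong elimination was treated in \cite{wb13,js17}. These are the closest results to ours. In all of them the built-in theory is an ordinary first-order theory, with neither dependent sorts nor equations between types.

Another line of work, going back to Breazu-Tannen \cite{tannen88} for simple types, combines the $\lambda$-calculus with rewriting \cite{blanqui05,ctw21}. Dependent types are then allowed, but the equations must be oriented, or satisfy syntactic restrictions such as linearity \cite{blanqui03}. Leray and Winterhalter \cite{lw26} study prenex abstraction over computation rules, and Bocquet \cite{bocquet20} studies when making equations definitional is conservative. We know of no earlier theorem that derives decidable type-checking from an arbitrary decision procedure for a dependent algebra.

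\head{Theoretical contribution.}
We define a calculus \CICE{} parametrized by an equational theory $E$ whose symbols may have dependent, polymorphic or higher-order types, and may be type constructors. Under three conditions on $E$, it is strongly normalizing, and its type-checking reduces to deciding $E$ (Theorem~\ref{t:general}). Our main result, Theorem~\ref{t:gat}, applies this to every dependent algebra that is stable, non-degenerate and founded (Definition~\ref{d:gat}): type-checking is decidable exactly when equality in the algebra is. The equations need not be linear or orientable, and there is no restriction to the ``weak terms'' of CCIC.

\head{Practical contribution.}
Theorem~\ref{t:shift} gives one type-checking algorithm for all environments made of a satisfiable Presburger formula and finitely many quantified \emph{shift equations}. These express periodicity, possibly with a symbolic period, and symmetry. They include the equation excluded in \cite{bjs08}. Conversion uses their equational consequences. Allowing the constant $0$ as an argument in these equations already makes type-checking undecidable.

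\head{Methodological contribution.}
Conversion in \CICE{} ignores types, whereas a decision procedure for a dependent algebra expects well-typed input. We reconcile the two by coding every sort of the algebra into the same set. Normalization is proved once, without reference to the typing rules of the algebra.

\head{Scope.}
Our calculus does not contain all of CCIC. It has two sorts, and inductive families with small finitary constructors. These include polymorphic lists, dependent words and equality, but a family whose constructors belong to the theory has no type parameter. Hypotheses are satisfiable and are declared globally, while CCIC can abstract over them. Some restriction of this last kind is necessary: by Proposition~\ref{p:local}, no consistent equivalence that contains the conversion of CCIC and is stable under substitution is decidable. Our proofs use none of the metatheory of \cite{bjs08}.

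\section{Inductive Constructions Modulo Equations}

\subsection{Calculus of Inductive Constructions}

\head{Terms.}
There are three classes of terms: \emph{kinds} $K$, \emph{predicates} $P$ and \emph{objects} $t$. A declaration $v:D$ is either $x:P$, for an object variable, or $X:K$, for a predicate variable. With $N$ ranging over objects and predicates,
\[
\begin{array}{rcl}
K&::=&\star\mid\forall v{:}D.\,K\\
P&::=&X\mid\forall v{:}D.\,P\mid\lambda v{:}D.\,P\mid P\,N\mid F(\vec N)\mid\Elim_I(\vec N;\vec\imath z.K;\vec P;\vec t\,)\\
t&::=&x\mid\lambda v{:}D.\,t\mid t\,N\mid f(\vec N)\mid\Elim_I(\vec N;\vec\imath z.P;\vec t;\vec t\,).
\end{array}
\]
The letters $M,T,U,Q$ denote arbitrary terms, and $s$ is $\star$ or $\Box$, the type of kinds. Substitutions respect classes. We write names for bound variables but understand de Bruijn indices, so that binders are ordinary term formers. A \emph{telescope}, or \emph{environment}, is a list of declarations. We write $M[\vec N]$ for the substitution of $\vec N$ for the variables of a telescope that is clear from the context. Relations are extended to tuples componentwise.

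Each symbol has a declaration $f:(\Delta)B$, where $\Delta$ is the telescope of its arguments. The result $B$ is a predicate for an object symbol and is $\star$ for a predicate symbol. Some symbols are marked as \emph{algebraic}. An \emph{algebraic term} is built from variables and algebraic symbols. A \emph{data type} is a predicate headed by an algebraic symbol.

\head{Inductive families.}
A family has parameters $\vec p:\Phi$, object indices, and finitely many constructors:
\[
I:(\Phi,\vec\imath:\vec J)\star,\qquad c:(\Phi,\Delta_c)\,I(\vec p,\vec s\,),
\]
\[
\Delta_c=(\vec x:\vec A,\ y_1:I(\vec p,\vec r_1),\ldots,y_k:I(\vec p,\vec r_k)).
\]
The $\vec x$ are object variables. The data $\vec A,\vec s,k,\vec r_j$ depend on $c$, and the $y_j$ do not occur in them. Leaving the parameters implicit, we put
\[
\Theta=(\vec\imath:\vec J,\ z:I(\vec p,\vec\imath\,)),\qquad
\kappa_c=(\vec s,\ c(\vec p,\vec x,\vec y)),\qquad
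\kappa_{c,j}=(\vec r_j,\ y_j).
\]
Families are of two kinds.
\begin{itemize}
\item In a \emph{free} family, neither $I$ nor its constructors are algebraic.
\item In an \emph{algebraic} family, $I$ and its constructors are algebraic, $\Phi$ is empty, $\vec J$ and $\vec A$ are data types, and $\vec s,\vec r_j$ are algebraic terms. Each constructor comes with a tuple $\vec d_c$ of algebraic terms in the variables of $\Theta$, its \emph{destructors}, one for each variable of $\Delta_c$.
\end{itemize}

\begin{example}
Polymorphic lists, the dependent words of \cite{bjs08} and propositional equality are free families. The type $\nat$ with constructors $0$ and $S$ is an algebraic family, the destructor of $S$ being the truncated difference $z\monus1$.
\end{example}

\subsection{Building in an equational theory}

A \emph{theory} $E$ is a set of equations between algebraic terms of the same class, closed under the rules of equational logic. Types play no role in it. We write $=_E$ for the least congruence on all terms that contains all instances of these equations. A symbol $f$ is \emph{collapsing} if $E$ contains an equation $f(\vec t\,)=v$ with $v$ a variable.

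\begin{definition}[Matching]
A tuple $w=(\vec a,t)$ \emph{matches} $(c,\vec u)$ if
\begin{itemize}
\item $t=c(\vec p\,',\vec u)$ for some $\vec p\,'$, when the family is free;
\item $\vec u=\vec d_c[w]$ and $w=_E\kappa_c[\vec u]$, when the family is algebraic.
\end{itemize}
The tuples $\kappa_{c,j}[\vec u]$ are then the \emph{components} of $w$.
\end{definition}

\begin{definition}[Admissible theory]
The theory $E$ is \emph{admissible} if:
\begin{itemize}
\item[(A1)] it equates no two distinct variables;
\item[(A2)] every collapsing symbol is an object symbol whose result is a data type;
\item[(A3)] for each algebraic family, no tuple of algebraic terms matches two different constructors, and there is no infinite sequence of such tuples in which each is a component of the previous one.
\end{itemize}
\end{definition}

\begin{definition}[Reduction]
Write $R(w)$ for $\Elim_I(\vec p;Q;\vec b;w)$, where $\vec b$ has one branch $b_c$ for each constructor. Reduction $\to$ is the closure under contexts of
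\[
\begin{array}{lll}
(\beta)&(\lambda v{:}D.\,M)\,N\to M[N]&\text{if $v$ and $N$ have the same class,}\\
(\iota)&R(w)\to b_c\;\vec u\;R(\kappa_{c,1}[\vec u])\cdots R(\kappa_{c,k}[\vec u])&\text{if $w$ matches $(c,\vec u)$,}\\
(\omega)&M\to M&\text{if $M$ is a clash.}
\end{array}
\]
A \emph{clash} is a term $t\,N$, or a term $R(\vec a,t)$ of a free family, in which $t$ is headed by a collapsing symbol. \emph{Conversion} is defined by $M\sim M'$ if $M\to^*L=_EL'\leftarrow^*M'$ for some $L,L'$.
\end{definition}

Rule $(\omega)$ is a device for the proofs. It excludes terms such as $((\lambda x{:}A.\,x)+0)\,u$ from the strongly normalizing terms, and will turn out never to apply to a well-typed term. If $E$ says that the destructors invert the constructors, the usual $\iota$-rule of an algebraic family holds up to $=_E$.

Both $\to$ and $=_E$ are stable under substitution. Hence $M\sim M'$ and $\vec N\sim\vec N'$ imply $M[\vec N]\sim M'[\vec N']$. We do not take the transitive closure of $\sim$. Indeed an untyped fixed point $t\to S(t)$ would then identify $0=_E t\monus t$ with $1=_ES(t)\monus t$.

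\head{Typing judgments.}
The rules are given in Figure~\ref{f:rules}. There, ``$\Gamma$ ok'' means that $\Gamma$ declares distinct variables and that each declared type has a sort in the preceding environment. The judgment $\Gamma\vdash\vec N:(\vec v:\vec D)$ stands for $\Gamma$ ok together with $\Gamma\vdash N_j:D_j[N_1,\ldots,N_{j-1}]$ for all $j$. The type of a branch is
\[
B_c=\forall\Delta_c.\ Q[\kappa_{c,1}]\to\cdots\to Q[\kappa_{c,k}]\to Q[\kappa_c].
\]

\begin{figure}[t]
\[
\frac{\Gamma\text{ ok}}{\Gamma\vdash\star:\Box}\qquad
\frac{\Gamma\text{ ok}\quad(v:D)\in\Gamma}{\Gamma\vdash v:D}\qquad
\frac{\Gamma\vdash D:s'\quad\Gamma,v:D\vdash U:s}{\Gamma\vdash\forall v{:}D.\,U:s}\ \textsc{[Prod]}
\]
\[
\frac{\Gamma,v:D\vdash M:U\quad\Gamma\vdash\forall v{:}D.\,U:s}{\Gamma\vdash\lambda v{:}D.\,M:\forall v{:}D.\,U}\ \textsc{[Abs]}
\]
\[
\frac{\Gamma\vdash M:\forall v{:}D.\,U\quad\Gamma\vdash N:D}{\Gamma\vdash M\,N:U[N]}\ \textsc{[App]}\qquad
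\frac{f:(\Delta)B\quad\Gamma\vdash\vec N:\Delta}{\Gamma\vdash f(\vec N):B[\vec N]}\ \textsc{[Symb]}
\]
\[
\frac{\Gamma\vdash\vec p:\Phi\quad\Gamma,\Theta\vdash Q:s\quad\Gamma\vdash b_c:B_c\text{ for all }c\quad\Gamma\vdash w:\Theta}{\Gamma\vdash\Elim_I(\vec p;Q;\vec b;w):Q[w]}\ \textsc{[Elim]}
\]
\[
\frac{\Gamma\vdash M:T\quad\Gamma\vdash T':s\quad T\sim T'}{\Gamma\vdash M:T'}\ \textsc{[Conv]}
\]
\caption{Typing rules of \CICE. Elimination is strong when $s=\Box$.}\label{f:rules}
\end{figure}

A \emph{signature} is a finite list of entries. It is \emph{well formed} if the judgments attached below to each entry have derivations mentioning earlier entries only. Conversion in these derivations uses the whole of $E$.
\begin{itemize}
\item An entry may declare a symbol $f:(\Delta)B$. We require $\Delta\vdash B:s$.
\item It may declare a free family with its constructors and eliminator. We require $(\Phi,\vec\imath:\vec J)$ ok and, for each $c$, $\Phi,\vec x:\vec A\vdash\vec s:\vec J$ and $\Phi,\vec x:\vec A\vdash\vec r_j:\vec J$.
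\item It may declare the eliminator of an algebraic family whose symbols are already declared. We require $\Theta\vdash\vec d_c:\Delta_c$ for each $c$. Destructors are thus total.
\end{itemize}
Until the end of this section, the signature is well formed and $E$ is admissible.

\subsection{Conversion}

An \emph{alien} is a term not headed by an algebraic symbol. Variables and kinds are aliens. Every object or predicate is an algebraic context filled with its \emph{maximal aliens}. Its \emph{algebraisation} $\widehat M$ is obtained by replacing these aliens with variables, two aliens receiving the same variable exactly when they are related by $=_E$. The first lemma is the classical description of a theory extended by free symbols, see \cite[Chapter 9]{bn98}.

\begin{lemma}\label{l:alien}
\begin{itemize}
\item[(a)] Two aliens are related by $=_E$ iff they have the same term former and their immediate subterms are related by $=_E$.
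\item[(b)] For objects and predicates, $M=_EM'$ iff $(\widehat M=\widehat{M'})\in E$.
\item[(c)] If $f$ is algebraic and $f(\vec N)=_EM$ for an alien $M$, then $f$ is collapsing, and some maximal alien of $f(\vec N)$ is related to $M$ by $=_E$.
\end{itemize}
In particular, $=_E$ is decidable if $E$ is.
\end{lemma}

\begin{proof}
Take the free $E$-algebra on countably many object generators and countably many predicate generators. These are distinct by (A1). Add a countably infinite set of generators for kinds. Interpret the non-algebraic term formers, variables included, by injective maps into the generators, with disjoint ranges. Terms related by $=_E$ then have the same value.

We prove the converse by induction on the larger depth of the two terms. Two aliens with the same value have the same former and subterms with the same values, so the induction hypothesis applies. For two arbitrary terms, it follows that maximal aliens with the same value are related by $=_E$. Equality of the two values then says that $E$ contains the equation between the algebraisations, and the two terms form an instance of it up to $=_E$. This proves (a) and (b).

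In (c), $E$ equates the algebraisation of $f(\vec N)$ with a variable. That variable occurs in the algebraisation, since otherwise renaming it would contradict (A1). Finally, (a) and (b) form a recursive decision procedure.
\end{proof}

By (b), a tuple $w$ matches a constructor of an algebraic family iff $\widehat w$ does, and algebraisation commutes with taking components. So (A3) holds for arbitrary tuples.

We write SN for ``strongly normalizing''. For an SN term $M$, let $h(M)$ be the greatest length of a sequence of reduction steps and immediate subterm steps starting from $M$. It is finite by K\"onig's lemma. Note that no redex is headed by an algebraic symbol.

\begin{lemma}\label{l:nf}
If $M=_EM'$ and both terms are SN, then every normal form of $M$ is related by $=_E$ to every normal form of $M'$. Hence $\sim$ is an equivalence on SN terms, and two SN terms are convertible iff their normal forms are related by $=_E$.
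\end{lemma}

\begin{proof}
If the first statement holds for all pairs taken among the maximal aliens of $M$ and $M'$, then it holds for $M$ and $M'$. Indeed, reductions take place inside the maximal aliens, so up to $=_E$ the two normal forms are an instance of $\widehat M=\widehat{M'}$.

It is therefore enough to treat aliens $M,M'$. We use induction on $n=\max(h(M),h(M'))$. By the previous paragraph, the statement is available for all terms whose maximal aliens have height less than $n$.

Let $L$ be a normal form of $M$. We claim that the immediate subterms of $M$ can be normalized, giving a term $M^\circ$, so that one of the following holds:
\begin{itemize}
\item[(i)] $M^\circ$ is not a redex, and $L=M^\circ$;
\item[(ii)] $M^\circ$ is a redex, and $L$ is related by $=_E$ to the normal forms of its contractum.
\end{itemize}
If the reduction to $L$ has no root step, (i) holds. Otherwise write it as $M\to^*M_1\to C\to^*L$, where $M_1\to C$ is the first root step. This is not an $\omega$-step, as $M$ is SN. Normalize the immediate subterms of $M_1$ to get $M^\circ$. The same rule applies to $M^\circ$. This is clear for $\beta$ and for free families. For an algebraic family, the induction hypothesis turns $w=_E\kappa_c[\vec d_c[w]]$ into $w^\circ=_E\kappa_c[\vec d_c[w^\circ]]$. In each case $C$ reduces to the contractum of $M^\circ$. As $h(C)<n$, (ii) follows.

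Do the same for a normal form $L'$ of $M'$. By Lemma~\ref{l:alien}(a) and the induction hypothesis, the immediate subterms of $M^\circ$ and $M'^\circ$ are related by $=_E$. If neither term is a redex, $L=_EL'$. If one is a redex, the other is a redex for the same rule and the same constructor. For algebraic families this follows from the definition of matching and (A3). For $\beta$ and free families it follows from Lemma~\ref{l:alien}(a,c), because neither term is a clash. The two contracta are then related by $=_E$ and have height less than $n$, so $L=_EL'$.
\end{proof}

\subsection{Strong normalization}

We use Girard's reducibility candidates, as Werner \cite{werner94} does for CIC. Since $\sim$ is well behaved on SN terms only, our interpretation is partial, and the function interpreting a predicate is defined on reducible arguments only.

\head{Domains.}
A term is \emph{neutral} unless it is an abstraction, or is headed by a collapsing symbol or by a constructor of a free family. A \emph{candidate} is a set of SN objects, or of SN predicates, that is closed under reduction and contains each neutral term of its class whose one-step reducts it all contains. Candidates contain the variables of their class. The sets $\SN_o$ and $\SN_p$ of all SN objects and of all SN predicates are candidates.

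An \emph{element} is a pair $(N,\nu)$ of an SN object or predicate and a \emph{value}. The value of an object is a fixed token $\bullet$, and we identify an SN object with its element. We write $(N,\nu)\sim(N',\nu')$ if $N\sim N'$ and $\nu=\nu'$. A function on elements, or on tuples of elements, is \emph{invariant} if it has equal results on arguments related by $\sim$.

A \emph{domain} is a non-empty set of elements of the form $\cC\times\cV$, with $\cC$ a candidate. It is \emph{small} if $\cC$ consists of objects. We choose a \emph{default} value in each domain.

For $e=(N,\nu)$, put $(M,\phi)\cdot e=(M\,N,\phi(e))$. If $M$ is an object, $\phi(e)$ is $\bullet$. If $M$ is a predicate, $\phi(e)$ is defined only when $\phi$ is an invariant function on a domain containing $e$.

Let $\cB$ be an invariant family of domains of one class, indexed by a domain $\cA$. We define a domain $\Pi(\cA,\cB)$ of that class. Its terms are the $M$ such that $M\,N$ is a term of $\cB(e)$ for every $e=(N,\nu)\in\cA$. In the predicate case, its values are the invariant functions $\phi$ on $\cA$ such that each $\phi(e)$ is a value of $\cB(e)$. The defaults provide one such function. The terms do form a candidate. They are SN because $\cA$ contains a variable, and closure under reduction is clear. If $M$ is neutral then $M\,N$ is neutral and is not a redex, so the last condition follows by induction on $h(N)$.

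\head{Interpretation.}
A \emph{valuation} $\rho$ maps variables to elements, and $M\rho$ is the result of substituting their terms in $M$. We define $\sem M_\rho$ by recursion on $M$, writing $\el N_\rho=(N\rho,\sem N_\rho)$:
\[
\begin{array}{rcl}
\sem t_\rho&=&\bullet\quad\text{for every object $t$,}\\
\sem X_\rho&=&\text{the value of }\rho(X),\\
\sem\star_\rho&=&\SN_p\times\{\text{small domains}\},\\
\sem{\forall v{:}D.\,U}_\rho&=&\Pi(\sem D_\rho,\ e\mapsto\sem U_{\rho,v\mapsto e}),\\
\sem{\lambda v{:}D.\,P}_\rho&=&(e\in\sem D_\rho\mapsto\sem P_{\rho,v\mapsto e}),\\
\sem{P\,N}_\rho&=&\text{the value of }\el P_\rho\cdot\el N_\rho,\\
\sem{F(\vec N)}_\rho&=&\SN_o\quad\text{if $F$ is not a free family.}
\end{array}
\]
A left-hand side is defined when the right-hand side makes sense. In particular $\sem D_\rho$ must be a domain of the class of $v$, and the body must be defined for all its elements. The clauses for free families and strong eliminations are given below. A telescope $\Delta$ denotes the set $\sem\Delta_\rho$ of tuples $\vec e$ with $e_j\in\sem{D_j}_{\rho,e_1,\ldots,e_{j-1}}$ for all $j$. We write $\rho\models\Gamma$ if, for each $v:D$ in $\Gamma$, $\sem D_\rho$ is a domain containing $\rho(v)$.

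The definition and Lemmas~\ref{l:fam}--\ref{l:sound} proceed together, by induction on the number of entries of the signature that the interpreted terms may mention. Reduction, conversion and candidates always refer to the full signature. The telescopes of a new entry are typed with earlier entries. By Lemmas~\ref{l:inv} and~\ref{l:sound} for those entries, their interpretations are defined, invariant and closed under reduction.

\head{Families.}
Let $I$ be free, let $\pi\in\sem\Phi$ have terms $\vec p$, and let $\vec a\in\sem{\vec J}_\pi$. We define membership of an SN object $t$ in $\cI_\pi(\vec a)$ by induction on $h(t)$. It holds if $t$ does not reduce, in zero or more steps, to a term with a collapsing head, and if $t\to^*c(\vec p\,',\vec m,t_1,\ldots,t_k)$, for a constructor $c$ of $I$, implies
\[
\vec p\,'\sim\vec p,\qquad\vec m\in\sem{\vec A}_\pi,\qquad\vec a\sim\vec s\,[\vec m],\qquad t_j\in\cI_\pi(\vec r_j[\vec m])\ \text{ for all }j.
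\]
Here $\vec s\,[\vec m]$ and $\vec r_j[\vec m]$ belong to $\sem{\vec J}_\pi$, by Lemma~\ref{l:sound} for the earlier entries. The set $\cI_\pi(\vec a)$ is clearly a candidate. It is invariant in $(\pi,\vec a)$, by induction on $h(t)$ and Lemma~\ref{l:nf}. We put
\[
\sem{I(\vec p,\vec a)}_\rho=\cI_{\el{\vec p\,}_\rho}(\vec a\rho).
\]
For a family of either kind and $\pi\in\sem\Phi$, let $\cD=\sem\Theta_\pi$ and $\cD_c=\sem{\Delta_c}_\pi$. These sets are closed under reduction and invariant in $\pi$. For an algebraic family they consist of all tuples of SN objects of the right length.

\begin{lemma}\label{l:fam}
\begin{itemize}
\item[(a)] If $\vec u\in\cD_c$, then $\kappa_c[\vec u]$ and all $\kappa_{c,j}[\vec u]$ belong to $\cD$.
\item[(b)] If $w\in\cD$ matches $(c,\vec u)$, then $\vec u\in\cD_c$ and $w\sim\kappa_c[\vec u]$.
\item[(c)] If moreover $w'\in\cD$ is normal and $w'\sim w$, then $w'$ matches a unique pair. This pair is $(c,\vec u\,')$ with $\vec u\,'\sim\vec u$.
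\item[(d)] There is an invariant ordinal rank on $\cD$ that decreases from a tuple to its components.
\end{itemize}
\end{lemma}

\begin{proof}
Let the family be free. Then (b) is part of the definition of $\cI_\pi$. The reducts of $c(\vec p,\vec u)$ are obtained by reducing its arguments, so (a) follows from closure under reduction and invariance. For (c), the last entry of $w'$ is related by $=_E$ to a normal form of $c(\vec p\,',\vec u)$ and has no collapsing head, so Lemma~\ref{l:alien}(a,c) applies. For (d), let the rank of $(\vec a,t)$ be the least size of a term related by $=_E$ to a normal form of $t$. If $t=c(\vec p\,',\vec u)$, a term of least size is an alien by Lemma~\ref{l:alien}(c). It is thus headed by $c$, and its arguments are smaller terms related by $=_E$ to normal forms of the arguments of $t$.

Let the family be algebraic. Algebraic contexts preserve both SN and normality, so (a) and (b) are immediate. For (c), we have $w'\sim w\sim\kappa_c[\vec d_c[w]]\sim\kappa_c[\vec d_c[w']]$. Both ends are normal, hence related by $=_E$. Uniqueness comes from (A3). For (d), suppose that taking components gives an infinite descending chain of $\sim$-classes. By (c), a normal tuple of the first class has a component in the second, and this component is normal. Iterating contradicts (A3).
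\end{proof}

\head{Eliminators.}
\emph{Recursion data} consist of a tuple $\pi\in\sem\Phi$ with terms $\vec p$, an SN motive $Q$, elements $e_c$ with terms $b_c$, and an invariant family $\cK$ of domains indexed by $\cD$, of the class of $R(w)=\Elim_I(\vec p;Q;\vec b;w)$. They must satisfy
\begin{equation}\label{e:branch}
e_c\cdot\vec u\cdot g_1\cdots g_k\in\cK(\kappa_c[\vec u])\quad\text{for all }\vec u\in\cD_c\text{ and }g_j\in\cK(\kappa_{c,j}[\vec u]).
\end{equation}

\begin{lemma}\label{l:rec}
Recursion data determine an invariant function $\gamma$ on $\cD$ such that $g(w)=(R(w),\gamma(w))$ belongs to $\cK(w)$ and, whenever $w$ matches $(c,\vec u)$,
\begin{equation}\label{e:gamma}
\gamma(w)=\text{the value of }\ e_c\cdot\vec u\cdot g(\kappa_{c,1}[\vec u])\cdots g(\kappa_{c,k}[\vec u]).
\end{equation}
Two sets of data with the same $\cK$, whose $\pi$, $Q$ and $e_c$ are related by $\sim$, determine the same $\gamma$.
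\end{lemma}

\begin{proof}
We treat the $\sim$-classes of $\cD$ by induction on their rank. If no member of the class of $w$ matches a constructor, let $\gamma(w)$ be the default of $\cK(w)$. Otherwise define $\gamma$ on the class by (\ref{e:gamma}), using a member that matches. The right-hand side is a value of $\cK(w)$, by Lemma~\ref{l:fam}(a,b,d), the induction hypothesis and (\ref{e:branch}). It does not depend on the member used. Indeed, by Lemma~\ref{l:fam}(c), two members give the same $c$ and convertible $\vec u$, and the functions being applied are invariant. The same induction gives the last statement of the lemma.

It remains to see that $R(w)$ is a term of $\cK(w)$. We prove this of $R'(w)$, for every $w$ in the class and every $R'$ obtained by reducing $\vec p$, $Q$ and $\vec b$. We use an inner induction on the sum of the heights of the immediate subterms of $R'(w)$. This term is neutral, and is not a clash since $w\in\cD$. Its reducts below the root are covered by the inner induction. Its $\iota$-contractum, if there is one, is a reduct in zero or more steps of the term of $e_c\cdot\vec u\cdot g(\kappa_{c,1}[\vec u])\cdots g(\kappa_{c,k}[\vec u])$, and this element belongs to $\cK(w)$.
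\end{proof}

The last clause of the interpretation, for a strong elimination, is
\[
\sem{\Elim_I(\vec p;Q;\vec b;w)}_\rho=\gamma(w\rho).
\]
It applies when $\el{\vec p\,}_\rho$, $Q\rho$, the $\el{b_c}_\rho$ and $\cK(w')=\sem Q_{\rho,w'}$ are recursion data, and $w\rho\in\cD$.

\begin{lemma}\label{l:inv}
\begin{itemize}
\item[(a)] If $\el{\vec N}_\rho$ is a tuple of elements and $\sem M_{\rho,\vec v\mapsto\el{\vec N}_\rho}$ is defined, then $\sem{M[\vec N]}_\rho$ is defined and equal to it.
\item[(b)] If $M=_EM'$ and $\rho\sim\rho'$, and if $\sem M_\rho$ and $\sem{M'}_{\rho'}$ are both defined, then they are equal.
\item[(c)] If $M\to M'$ and $\sem M_\rho$ is defined, then $\sem{M'}_\rho$ is defined and equal to it.
\end{itemize}
\end{lemma}

\begin{proof}
Each statement is trivial for objects, and is otherwise proved by induction on $M$.

(a) Each clause depends only on the substituted subterms and on their interpretations.

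(b) No predicate symbol is collapsing. By Lemma~\ref{l:alien}, either both terms are data types and denote $\SN_o$, or they have the same former and subterms related by $=_E$. In the second case, corresponding arguments give elements related by $\sim$, by the induction hypothesis. We conclude by invariance of the applied function, of $\cI$, or by Lemma~\ref{l:rec}. For a binder, the two domains are equal, and the induction hypothesis applies to the bodies at each element.

(c) Consider a step below the root. By the induction hypothesis it leaves unchanged the interpretations of subterms used by the clause. It may replace the term of an element with a reduct. This preserves membership in domains and in interpreted telescopes, and preserves (\ref{e:branch}). So the interpretation stays defined, and it is unchanged by invariance.

At the root, an $\omega$-step changes nothing, and a $\beta$-step is covered by (a). In an $\iota$-step, $w\rho$ matches $(c,\vec u\rho)$, and its components lie in $\cD$ by Lemma~\ref{l:fam}. The recursive calls are therefore interpreted with the same recursion data, and the required equality is (\ref{e:gamma}).
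\end{proof}

\begin{lemma}\label{l:sound}
Let $\Gamma\vdash M:T$ and $\rho\models\Gamma$. If $T=\Box$, then $M\rho$ is SN and $\sem M_\rho$ is a domain of predicates. Otherwise $\sem T_\rho$ is a domain containing $\el M_\rho$.
\end{lemma}

\begin{proof}
We use induction on the derivation. The rules for $\star$ and for variables are immediate.

\textsc{[Prod]} The induction hypothesis gives a domain $\sem D_\rho$ and a family of domains over it, which is invariant by Lemma~\ref{l:inv}(b). The term $D\rho$ is SN. So is $U\rho$, by mapping $v$ to a fresh variable with the default value.

\textsc{[Abs]} For $e=(N,\nu)\in\sem D_\rho$, the term $M\rho[N]$ belongs to the candidate of $\sem U_{\rho,v\mapsto e}$. So does the neutral term $(\lambda v{:}D\rho.\,M\rho)\,N$, by induction on $h(D\rho)+h(M\rho)+h(N)$. If $M$ is a predicate, the value of the abstraction is invariant by Lemma~\ref{l:inv}(b), and has its results in the required sets by the induction hypothesis.

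\textsc{[App]} Use the definition of $\Pi$ and Lemma~\ref{l:inv}(a).

\textsc{[Symb]} Applying Lemma~\ref{l:inv}(a) from left to right gives $\el{\vec N}_\rho\in\sem\Delta$. Then $\sem{B[\vec N]}_\rho$ is the domain $\sem B_{\el{\vec N}_\rho}$, and $f(\vec N\rho)$ is SN. If $f$ is a predicate symbol, its value is a small domain, as required. If $f$ is a constructor of a free family, use Lemma~\ref{l:fam}(a). If $f$ is collapsing, the domain is $\SN_o$ by (A2). Otherwise $f(\vec N\rho)$ and all its reducts are neutral, so it belongs to every candidate of objects.

\textsc{[Elim]} As above, $\el{\vec p\,}_\rho\in\sem\Phi$ and $w\rho\in\cD$. The premise on $Q$ gives a family $\cK$, invariant by Lemma~\ref{l:inv}(b). It also shows that $Q\rho$ is SN, since $\cD$ contains a tuple of fresh variables. By Lemma~\ref{l:inv}(a), the premises on the branches give (\ref{e:branch}), and $\sem{Q[w]}_\rho=\cK(w\rho)$. Lemma~\ref{l:rec} concludes.

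\textsc{[Conv]} Both $\sem T_\rho$ and $\sem{T'}_\rho$ are defined, by the induction hypothesis. They are equal by Lemma~\ref{l:inv}(c,b).
\end{proof}

\subsection{Decidability of type-checking}

\begin{theorem}\label{t:general}
For a well-formed signature and an admissible theory $E$, the calculus \CICE{} is strongly normalizing and has subject reduction. Normal forms of well-typed terms are unique up to $=_E$, and types are unique up to $\sim$. If $E$ is decidable, then so is $\Gamma\vdash M:T$, uniformly in the signature and in a decision procedure for $E$.
\end{theorem}

\begin{proof}
Weakening and substitution hold by induction on derivations, since $\sim$ is stable under substitution. It follows as usual that the type in a derivable judgment is $\Box$ or has a sort.

A well-formed environment is satisfied by the valuation that maps each variable in turn to itself, with the default value. By Lemma~\ref{l:sound}, well-typed terms are therefore SN. Lemma~\ref{l:nf} gives uniqueness of normal forms, and shows that successive uses of \textsc{[Conv]} can be merged. Hence every type of a term, other than $\Box$, is convertible to the type given by the rule for its former. By Lemma~\ref{l:alien}(a), products and free families are injective for $\sim$. Uniqueness of types follows by induction on terms.

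Subject reduction is proved by the usual induction on derivations, together with reduction in the environment. Steps below the root are handled by \textsc{[Conv]}. Root $\omega$-steps are excluded by SN, and three cases remain.
\begin{itemize}
\item For $(\lambda v{:}D.\,M)\,N$, inversion gives $M:U$ under $v:D$, $N:D'$, and $\forall v{:}D.\,U\sim\forall v{:}D'.\,U'$. By injectivity $N:D$, and $M[N]$ has type $U[N]\sim U'[N]$.
\item For a free family and $w=(\vec a,c(\vec p\,',\vec u))$, inversion and injectivity give $\vec p\,'\sim\vec p$ and $\vec a\sim\vec s\,[\vec p\,',\vec u]$. Hence $\vec u:\Delta_c$ with parameters $\vec p$, and $w\sim\kappa_c[\vec u]$. The contractum has type $Q[\kappa_c[\vec u]]\sim Q[w]$.
\item For an algebraic family, $\vec u=\vec d_c[w]$ has type $\Delta_c$ by substitution, and $w=_E\kappa_c[\vec u]$. We conclude in the same way.
\end{itemize}

Assume now that $E$ is decidable. By Lemma~\ref{l:alien}, reduction is effective. Conversion of well-typed terms is then decided by normalizing and testing $=_E$. Types are inferred by recursion on the term, checking the premises of its rule from left to right. Each expected type is thus known to have a sort before it is compared with an inferred one. In \textsc{[Abs]}, we check $D$ and infer $U$, and the second premise then holds. In \textsc{[App]}, we normalize the inferred type of the function, which preserves its sort by subject reduction. If that type is convertible to a well-typed product, its normal form is a product, by Lemma~\ref{l:alien} and (A2). The procedure terminates and is sound. It is complete by inversion and uniqueness of types.

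To decide $\Gamma\vdash M:T$, check $\Gamma$ from left to right, check that $T$ is $\Box$ or has a sort, infer a type for $M$, and compare it with $T$.
\end{proof}

A signature may declare arbitrary axioms, so logical consistency needs further assumptions.

\begin{proposition}\label{p:cons}
Assume in addition that every object symbol, other than the constructors of free families, is algebraic and has data types for its arguments and result. Assume also that, for each algebraic family, every closed algebraic tuple of type $\Theta$ matches a constructor. Then $\forall X{:}\star.\,X$ has no proof in the empty environment.
\end{proposition}

\begin{proof}
Work in the environment $X:\star$. By Lemma~\ref{l:alien}, products, data types, the different free families and $X$ are pairwise inconvertible. Suppose that some well-typed normal object is an application or an elimination, and take a smallest one. Smaller well-typed normal objects are abstractions or are headed by a symbol. The function in an application must then be an abstraction, and the last argument of a free elimination must be a constructor term. The tuple in an algebraic elimination has no alien, since a maximal alien would have a data type, and so it matches a constructor. Each case gives a redex. Hence all well-typed normal objects are abstractions or are headed by a symbol, and none has type $X$.
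\end{proof}

\section{Dependent Algebras and Hypotheses}

\subsection{Embedding dependent algebras}

A \emph{dependent algebra} $G$ is a generalized algebraic theory in the sense of Cartmell \cite{cartmell86}, with finitely many symbols, each declared in terms of earlier ones. It has sort symbols $F:(\Delta)\star$ and operations $f:(\Delta)B$. Here $B$ and the types in $\Delta$ are \emph{sorts} $F'(\vec t\,)$, and all arguments are explicit. Its axioms, possibly infinitely many, are equations in context between two terms of the same sort or between two sorts. Derivable equality is the congruence they generate under well-sorted substitution, and equal sorts have the same terms.

We mark all symbols of $G$ as algebraic. Some of its sort symbols, possibly none, are designated as algebraic families, with destructors such that $\Theta\vdash_G\vec d_c:\Delta_c$.

\begin{definition}\label{d:gat}
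The algebra $G$ is
\begin{itemize}
\item \emph{stable} if two sorts, or two terms of the same sort, that are well formed in $\Delta$ and equal in $\Delta,x:A$ are equal in $\Delta$;
\item \emph{non-degenerate} if it derives no judgment $\Delta,x:A,y:A\vdash_Gx=y$;
\item \emph{founded} if (A3) holds for the tuples $\Delta\vdash_Gw:\Theta$ of each context $\Delta$, when matching is taken modulo equality in $G$.
\end{itemize}
\emph{Equality in $G$ is decidable} if an algorithm decides it for two well-formed sorts, and for two terms of the same sort, in a given well-formed context.
\end{definition}

Let $E_G$ be the theory generated by the derivable equations of $G$, with their contexts erased. The declarations of $G$ form a well-formed signature for $E_G$. This follows by induction on the symbols and then on terms, each change of sort in $G$ being an instance of \textsc{[Conv]}. We add the designated eliminators and any well-formed free families.

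A derivation in $E_G$ may instantiate an axiom with ill-sorted terms. We must show that this creates no new equation between well-sorted terms, and that it does not destroy decidability.

\head{Codings.}
Let $G$ be stable and non-degenerate. A fresh variable is never equal to a term over the earlier variables, since two fresh variables would then be equal to each other. By dovetailing, any context extends to an infinite context $\Omega$ in which every sort over $\Omega$ has infinitely many variables. Judgments over $\Omega$ are judgments over its finite prefixes. By stability, an equality over $\Omega$ holds in every prefix in which it is well formed.

Consider sorts over $\Omega$ up to equality, and let $\cF(A)$ be the set of terms of sort $A$ up to equality. Each $\cF(A)$ is countably infinite. A \emph{coding} is a choice of bijections $\phi_A:\NN\to\cF(A)$. Along a context $(\vec x:\vec A)$, every tuple of numbers $\vec n$ of the right length \emph{decodes} to a well-sorted tuple $\vec a$:
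\[
a_j=\phi_{A_j[a_1,\ldots,a_{j-1}]}(n_j).
\]
This yields an algebra $\cU$ for the untyped signature. Its objects are the natural numbers. Its predicates are the sorts over $\Omega$ and two spare points. If $\vec n$ decodes to $\vec a$ along the telescope of $f:(\Delta)B$, respectively of $F$, then
\[
f^\cU(\vec n)=\phi^{-1}_{B[\vec a]}(f(\vec a)),\qquad F^\cU(\vec n)=F(\vec a).
\]
For non-dependent sorts, identifying carriers of equal size is a known way to erase sorts \cite{cls11}. Here the bijection used for an argument is selected by the preceding arguments.

\begin{lemma}\label{l:code}
Let $G$ be stable and non-degenerate. For every coding, $\cU$ satisfies $E_G$. Two well-formed sorts, or two terms of the same sort, are equal in $E_G$ iff they are equal in $G$. If $G$ is also founded, then $E_G$ is admissible.
\end{lemma}

\begin{proof}
Let $\vec n$ decode to $\vec a$ along $\Delta$. For a sort $B$ over $\Delta$ and a term $\Delta\vdash_Gt:B$, we claim that
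\begin{equation}\label{e:code}
B^\cU(\vec n)=B[\vec a],\qquad\phi_{B[\vec a]}(t^\cU(\vec n))=t[\vec a].
\end{equation}
For a variable, this is the definition of decoding. For $f(\vec t\,)$ or $F(\vec t\,)$, the induction hypothesis shows, from left to right, that the values of $\vec t$ decode to $\vec t\,[\vec a]$. The claim then follows from the definition of $\cU$.

Since every tuple of numbers decodes, (\ref{e:code}) shows that each derivable equation of $G$ holds in $\cU$ under every assignment. So $\cU$ satisfies $E_G$.

Suppose that an equation of $E_G$ is well formed in $\Delta$. Choose $\Omega$ extending $\Delta$, and $\vec n$ decoding to the variables of $\Delta$. By (\ref{e:code}) the equation holds over $\Omega$, hence in $\Delta$. The converse holds by the definition of $E_G$.

The model $\cU$ gives (A1). Its spare points show that no sort symbol is collapsing, which gives (A2). For (A3), evaluate an untyped tuple $w$ in $\cU$ under a fixed assignment, and decode the result along $\Theta$ to a tuple $\bar w$. The tuples $\kappa_c[\vec d_c]$ and $\kappa_{c,j}[\vec d_c]$ have type $\Theta$ in the context $\Theta$. Applying (\ref{e:code}) to them shows that if $w$ matches $c$, then $\bar w$ matches $c$ in $G$, and the components of $w$ are sent to those of $\bar w$. The tuple $\bar w$ and all its iterated components are well formed in one finite prefix of $\Omega$. A failure of (A3) would thus contradict foundedness.
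\end{proof}

\head{Algebraisation.}
To decide an untyped equation, we build just the finite part of a coding that its terms use.

\begin{lemma}\label{l:dec}
If $G$ is stable and non-degenerate, and equality in $G$ is decidable, then $E_G$ is decidable.
\end{lemma}

\begin{proof}
We process the object subterms $t$ of the given equation by increasing size, giving each a number $\#t$. We maintain:
\begin{itemize}
\item a context $\Delta$, initially empty, and a substitution $\sigma$ of untyped terms for its variables;
\item an untyped term $\tau_n$ for each number $n$ in use;
\item a finite table of entries $\phi_A(n)=a$ with $\Delta\vdash_Ga:A$, which is a partial injection for each sort, up to equality in $G$.
\end{itemize}
The invariant is that $E_G$ contains $t=\tau_{\#t}$ for each processed term, and $a\sigma=\tau_n$ for each entry. The table is consulted with the decision procedure of $G$. By stability, its answers remain valid as $\Delta$ grows.

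A variable $t$ receives a new number $n$, with $\tau_n=t$. For $t=f(\vec t\,)$, decode the numbers $\#t_j$ along the telescope of $f$. Whenever an entry $\phi_A(n)$ is missing, add a fresh variable $y:A$ to $\Delta$, and put $\phi_A(n)=y$ and $y\sigma=\tau_n$. The table stays injective, since $y$ differs from all earlier terms. We obtain a well-formed term $f(\vec a)$ of some sort $B$, and $E_G$ contains $f(\vec a)\sigma=t$. If $f(\vec a)$ equals an entry $\phi_B(n)$, put $\#t=n$. Otherwise take a new number $n$ and put $\#t=n$, $\tau_n=t$ and $\phi_B(n)=f(\vec a)$. The invariant is preserved, because $E_G$ contains all instances of the equations of $G$.

At the end, terms with the same number are equal in $E_G$, by the invariant. Conversely, extend $\Delta$ to some $\Omega$, and the finite partial injections to a coding. If each variable is assigned its number, the resulting model $\cU$ evaluates each processed term $t$ to $\#t$. Terms with different numbers are therefore not equal in $E_G$.

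For an equation $F(\vec t\,)=F'(\vec t\,')$, decode both argument lists in the same way and compare the two resulting sorts in $G$. If they are equal, applying $\sigma$ derives the equation. If not, $\cU$ refutes it. Finally, a predicate variable is equal only to itself.
\end{proof}

We now have our main result.

\begin{theorem}\label{t:gat}
Let $G$ be a stable, non-degenerate and founded dependent algebra. Then $\mathrm{CIC}_{E_G}$ is strongly normalizing and has subject reduction. On the sorts of $G$, and on its terms of a common sort, conversion coincides with equality in $G$. Type-checking is decidable if and only if equality in $G$ is decidable.
\end{theorem}

\begin{proof}
Theorem~\ref{t:general} applies by Lemma~\ref{l:code}. Algebraic terms are normal, so conversion on them is $E_G$, which agrees with $G$ by the same lemma. If equality in $G$ is decidable, so is type-checking, by Lemma~\ref{l:dec}. Conversely, sorts $A$ and $B$ are equal iff $\Delta,x:A\vdash x:B$. Terms $t$ and $u$ of sort $A$ are equal iff $\Delta,X:A\to\star,x:X\,t\vdash x:X\,u$.
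\end{proof}

\begin{example}[First-order theories with hypotheses]
Let $\cT$ be a many-sorted first-order theory over a finite signature, and let $H$ be a set of hypotheses on finitely many new constants. Take as axioms of $G$ all the equations entailed by $\cT\cup H$. Derivability then coincides with entailment, and $G$ is stable because first-order carriers are non-empty. Suppose that some model of $\cT\cup H$ has at least two elements in each sort, and that in this model the constructors of each designated family have disjoint ranges and a well-founded recursive-argument relation. Then $G$ is non-degenerate and founded. The first-order setting is thus the non-dependent case of Theorem~\ref{t:gat}.
\end{example}

\subsection{Quantified hypotheses}

We now take the following algebraic symbols: the family $\nat$ with $0$, $S$, $+$ and $\monus$; constants $n_1,\ldots,n_m:\nat$, called \emph{parameters}; and \emph{indexed symbols} $f:(x_1,\ldots,x_k:\nat)B$, where $B$ is any type or is $\star$. The signature may also contain free families. A term is \emph{arithmetic} if it is built from variables, parameters, $0$, $S$, $+$ and $\monus$.

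\begin{definition}[Shift equation]
A \emph{shift equation} has the form
\[
\forall x_1\ldots x_k.\quad f(x_1+a_1,\ldots,x_k+a_k)=g(x_{\tau1}+b_1,\ldots,x_{\tau k}+b_k).
\]
Here $f$ and $g$ are indexed symbols of the same class, $\tau$ is a permutation, and the \emph{offsets} $a_i,b_i$ are arithmetic terms without variables. They may contain parameters.
\end{definition}

Let $H$ be a Presburger formula on the parameters that is satisfiable in $\NN$, and let $\Xi$ be a finite set of shift equations. The theory $E(H,\Xi)$ is generated by $\Xi$ and by the equations between arithmetic terms that hold in $\NN$ whenever $H$ does. This is an equational closure. From $f(x+2)=f(x)$ it derives $f(y+4)=f(y)$, but not $f(y+y)=f(0)$, which needs induction. In general, quantified reasoning with uninterpreted symbols over Presburger arithmetic is undecidable, see \cite{hvw17}.

We use two classical results. First, a subset of $\NN^q$ defined by a Presburger formula is effectively a finite union of sets $v_0+\NN v_1+\cdots+\NN v_r$ \cite{gs66}. We call $v_0$ a base and the other vectors periods. Second, the word problem for finitely presented commutative semigroups is decidable, uniformly in the presentation \cite{mm82}.

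Fix a countably infinite set $Z$ of unknowns. Let $W$ be the set of valuations of $Z$ and of the parameters in $\NN$ that satisfy $H$. Let $\cM$ be the set of functions $W\to\NN$ defined by arithmetic terms. A \emph{configuration} is an expression $f(\vec\mu)$ with $f$ an indexed symbol and $\vec\mu$ in $\cM$. Let $\asymp$ be the equivalence on configurations generated by the instances of $\Xi$ in $\cM$.

\begin{lemma}\label{l:shift}
The relation $\asymp$ is decidable, uniformly in $H$ and $\Xi$.
\end{lemma}

\begin{proof}
Related configurations have the same arity, say $k$. Let $\mu_1,\ldots,\mu_q$ list the arguments of the two given configurations and all the offsets. The set of values of $(\mu_1,\ldots,\mu_q)$ on $W$ is Presburger definable. Compute all its bases and periods $v_1,\ldots,v_d$. A linear form is non-negative on this set iff it is non-negative on each $v_j$.

Let $L$ be the group of functions $W\to\ZZ$ generated by the $\mu_i$, and put
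\[
\ell\Big(\sum_i\lambda_i\mu_i\Big)=(\lambda\cdot v_1,\ldots,\lambda\cdot v_d)\in\ZZ^d.
\]
The previous remark, applied to $\lambda$ and $-\lambda$, shows that $\ell$ is well defined and injective. It is additive, and $\mu\geq0$ on $W$ iff $\ell(\mu)\in\NN^d$. The non-negative members of $L$ belong to $\cM$, since they can be written with $\monus$.

So a shift equation applies from left to right to $f(\vec\xi\,)$, with $\vec\xi$ in $L$, exactly when $\ell(\xi_i)\geq\ell(a_i)$ for all $i$. The result has arguments $\xi_{\tau i}-a_{\tau i}+b_i$, which are again in $L$. The same holds from right to left.

Consider commutative words, written additively, over the following letters: a \emph{state} $(f,\pi)$ for each indexed symbol $f$ of arity $k$ and each permutation $\pi$, and $k$ blocks of $d$ further letters. For $v\in\NN^d$, let $v^{(i)}$ be the word with multiplicities $v$ in block $i$. The configuration $f(\vec\xi\,)$ has the $k!$ representations
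\[
(f,\pi)+\sum_i\ell(\xi_i)^{(\pi i)}.
\]
For each shift equation of arity $k$ and each $\pi$, take the relation
\[
(f,\pi)+\sum_i\ell(a_i)^{(\pi i)}\;=\;(g,\pi\tau)+\sum_i\ell(b_i)^{(\pi\tau i)}.
\]
The steps available from a representation, in either direction, correspond exactly to the steps available from its configuration, and they lead to representations of the results. Two configurations are therefore related iff a fixed representation of the first equals some representation of the second in this finitely presented commutative semigroup.
\end{proof}

\begin{theorem}\label{t:shift}
For a satisfiable Presburger formula $H$ and a finite set $\Xi$ of shift equations, the theory $E(H,\Xi)$ is admissible and decidable. For every well-formed signature as above, $\mathrm{CIC}_{E(H,\Xi)}$ is strongly normalizing and has subject reduction. Its type-checking is decidable, uniformly in the signature, $H$ and $\Xi$.
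\end{theorem}

\begin{proof}
Write $E$ for $E(H,\Xi)$. Name the variables and the $\asymp$-classes by pairwise distinct unknowns. These are distinct in $\cM$, since $H$ is satisfiable. Interpret objects in $\cM$ and predicates in $Z$. Arithmetic symbols act pointwise, and an indexed symbol $f$ sends $\vec\mu$ to the name of the class of $f(\vec\mu)$. This is a model of $E$. Let $|t|$ be the value of an algebraic term $t$ when each variable is assigned its name.

We show that $|t|=|u|$ implies $t=_Eu$, by induction on the larger depth. Call \emph{atom} a variable or a term headed by an indexed symbol, and suppose first that $t$ and $u$ are atoms. If one is a variable, they are identical. Otherwise $t=f(\vec t\,)$, $u=g(\vec u)$ and $f(|\vec t\,|)\asymp g(|\vec u|)$. Let $\sigma$ send each unknown that is the value of a maximal atom of $\vec t,\vec u$ to one such atom, and every other unknown to $0$. Arithmetic terms that are equal in $\cM$ have $E$-equal images under $\sigma$. By the induction hypothesis, $|t_i|\sigma=_Et_i$ and $|u_i|\sigma=_Eu_i$. So $\sigma$ turns the chain of configurations into a derivation of $t=_Eu$. For general objects $t$ and $u$, define $\sigma$ from their own maximal atoms. The case of atoms gives $t=_E|t|\sigma=_E|u|\sigma=_Eu$.

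Values can be computed from the leaves upwards, up to an injective renaming of unknowns, using Lemma~\ref{l:shift} to decide which atoms share a name. They are compared in Presburger arithmetic. Hence $E$ is decidable.

The model gives (A1), and shows that no indexed symbol is collapsing. The sort $\nat$ is equal only to itself, and may be given a name of its own. So (A2) holds. For (A3), evaluate $|t|$ at a fixed point of $W$. If $t$ matches $0$, the result is zero. If $t$ matches $S$, the result is positive, and is smaller for the component $t\monus1$. Theorem~\ref{t:general} now applies.
\end{proof}

\subsection{Limits}

The shape of shift equations cannot be relaxed freely.

\begin{proposition}
There is a finite set, consisting of shift equations and of equations $f(0,y)=g(0,y)$ and $f(x,0)=g(x,0)$, for which type-checking is undecidable.
\end{proposition}

\begin{proof}
Take a deterministic two-counter machine with an undecidable halting problem, which empties its counters before it stops \cite{minsky67}. Let $H$ be true, and take a binary symbol $f_q$ with result $\nat$ for each state $q$. An increment of the first counter becomes $f_q(x,y)=f_{q'}(x+1,y)$. A test with decrement becomes $f_q(x+1,y)=f_{q'}(x,y)$ together with $f_q(0,y)=f_{q''}(0,y)$. The second counter is treated symmetrically.

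The model in the proof of Theorem~\ref{t:shift} still shows that the theory is admissible and is described by $\asymp$. On numerals, $\asymp$ is generated by the steps of the machine. By determinism, two configurations are related iff they reach a common configuration. So $f_{\mathrm{start}}(n,0)\sim f_{\mathrm{stop}}(0,0)$ iff the machine halts on $n$. Conversion reduces to type-checking as in Theorem~\ref{t:gat}.
\end{proof}

We next explain why our hypotheses are global. CCIC has abstractions $\lambda[p:^{\mathrm r}a\doteq b].\,t$ over a hypothesis, and its rules \textsc{[Lam]} and \textsc{[Eq]} use the equation when comparing the bodies \cite[Figure 3]{bjs08}. A recursor can then produce the very hypothesis that lets it unfold once more.

\begin{proposition}\label{p:local}
Let $\simeq_\Gamma$ be a family of equivalences on the well-typed terms of CCIC. Assume that it contains the conversion of CCIC and is stable under well-typed substitution for unrestricted variables. If $0\not\simeq1$ in the empty environment, then $\simeq$ is undecidable.
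\end{proposition}

\begin{proof}
Declare $k_0:\nat$ and $g:\forall k.\,(\forall m.\,\forall(p:^{\mathrm r}k\doteq S\,m).\,\nat)\to\nat$. Write
\[
\{k,m\}\,t=g\;k\;(\lambda m.\,\lambda[p:^{\mathrm r}k\doteq S\,m].\,t),\qquad
C_j[t]=\{k_0,k_1\}\cdots\{k_{j-1},k_j\}\,t.
\]
For a variable $f:\nat\to\nat$, the rules \textsc{[Refl]}, \textsc{[Eq]}, \textsc{[Lam]} and \textsc{[App$^{\mathcal W}$]} derive
\begin{equation}\label{e:unfold}
C_{j+1}[f\;k_j]\simeq C_{j+1}[f\;(S\,k_{j+1})].
\end{equation}
Indeed, the extracted equations are algebraic, and the terms are weak, as they contain no eliminator and no applied predicate variable.

Given a Turing machine, define $R_i(k):\nat\to\nat$ for $i\in\{0,1\}$ by weak elimination on $k$. Put $R_i(0)\,j=0$ and, with a primitive recursive test,
\[
R_i(S\,k)\,j=\begin{cases}
0&\text{if the machine accepts within $j$ steps,}\\
i&\text{if it rejects within $j$ steps,}\\
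\{k,m\}\,(R_i(k)\,(S\,j))&\text{otherwise.}
\end{cases}
\]
Suppose that the machine halts at step $N$. For a numeral $j<N$, reduction and the instance $f:=\lambda k.\,R_i(k)\,(S\,j)$ of (\ref{e:unfold}) give
\[
C_j[R_i(S\,k_j)\,j]\simeq C_{j+1}[R_i(k_j)\,(S\,j)]\simeq C_{j+1}[R_i(S\,k_{j+1})\,(S\,j)].
\]
Hence $R_i(S\,k_0)\,0$ is equivalent to $C_N[0]$ if the machine accepts, and to $C_N[i]$ if it rejects.

Now $C_N[0]\not\simeq C_N[1]$. To see this, substitute $N$ for $k_0$, and for $g$ the closed term defined by elimination with $g\;0\;q=0$ and $g\;(S\,m)\;q=q\;m\;\mathrm{Eq}(S\,m)$, where $\mathrm{Eq}$ is reflexivity. Then $C_N[i]$ reduces to $i$.

So $R_0(S\,k_0)\,0\simeq R_1(S\,k_0)\,0$ holds for accepting machines and fails for rejecting ones. These two sets of machines are recursively inseparable.
\end{proof}

In particular, the conversion printed in \cite{bjs08} cannot be at once decidable, consistent, an equivalence on well-typed terms, and stable under substitution.

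\section{Using \CICE}

\head{Vectors.}
Consider the sorts $\nat$, $A$ and $\vect(n)$, with the arithmetic symbols. For $a:A$, $u:\vect(n)$ and $v:\vect(m)$, the other operations are as follows, their explicit length arguments being omitted:
\[
\begin{array}{lll}
\nil:\vect(0)&a::u:\vect(S\,n)&u\cdot v:\vect(n+m)\\
\rev(u):\vect(n)&\hd(u):A&\tl(u):\vect(n\monus1).
\end{array}
\]
Since $\hd$ is total, the alphabet $A$ is non-empty. The axioms are the true arithmetic identities and the typed forms of
\[
\begin{array}{ll}
\nil\cdot u=u&\rev(\nil)=\nil\\
u\cdot\nil=u&\rev(a::u)=\rev(u)\cdot(a::\nil)\\
(u\cdot v)\cdot w=u\cdot(v\cdot w)&\rev(u\cdot v)=\rev(v)\cdot\rev(u)\\
(a::u)\cdot v=a::(u\cdot v)&\rev(\rev(u))=u\\
\hd(a::u)=a&\tl(a::u)=u,\qquad\tl(\nil)=\nil.
\end{array}
\]
Read from left to right with lengths erased, these equations form a convergent rewrite system. They decrease in the lexicographic path order with $\rev>\cdot>{::}>\nil$, and their critical pairs are joinable.

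The length arguments of a well-formed term are determined, up to arithmetic equality, by the sorts of its other arguments. So terms with the same erasure are equal, and each erased step lifts to a typed equality. Two vectors or letters of the same sort are therefore equal iff their erasures have the same normal form. Numbers and sorts are compared in Presburger arithmetic. This shows that the algebra is decidable, stable and non-degenerate.

We designate $\nat$ and $\vect$ as algebraic families. The constructors of $\vect$ are $\nil$ and $::$, the latter with destructors $(n\monus1,\hd(z),\tl(z))$. The algebra is founded, since evaluating the length at a fixed point separates the constructors and decreases on components.

Theorem~\ref{t:gat} and Proposition~\ref{p:cons} apply. The law of the introduction is now stated without a cast and proved by reflexivity, and so is associativity of concatenation. An eliminator, weak or strong, applied to $\rev(u\cdot(a::\nil))$ computes as it does on $a::\rev(u)$.

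\head{Graded rings.}
Take $\nat$ as before, and sorts $R(n)$ that are abelian groups. Add a unit in $R(0)$ and a bilinear, associative and commutative product from $R(n)$ and $R(m)$ to $R(n+m)$. Commutativity cannot be oriented and is well sorted only modulo arithmetic, and the axiom $x+(-x)=0$ is not linear. Two terms of sort $R(n)$ are equal iff they expand to the same polynomial with integer coefficients. The algebra is thus decidable, stable and non-degenerate, and it is founded with $\nat$ as its only family. By Theorem~\ref{t:gat}, all homogeneous polynomial identities become conversions, with decidable type-checking.

\head{Periodic families.}
Let $n$ be a parameter. Declare a family of types $C:(i:\nat)\star$ and maps $d:(i:\nat)(C(S\,i)\to C(i))$, as in a chain complex, and assume
\[
\forall i.\ C(i+n)=C(i),\qquad\forall i.\ d(i+n)=d(i).
\]
The first hypothesis equates types. The second equates functions, and is well typed only because of the first. Both are shift equations, so Theorem~\ref{t:shift} applies. For $x:C(i+2)$, the term $d(i+n+n)\,(d(i+1)\,x)$ has type $C(i)$ and is convertible to $d(i)\,(d(i+1)\,x)$. Under the further hypothesis $n\geq1$, the map $d(n\monus1)$ has type $C(0)\to C(n\monus1)$ and closes the cycle.

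\section{Conclusion}

A decision procedure for a stable, non-degenerate and founded dependent algebra can be built into conversion, with strong elimination modulo the algebra, while keeping normalization and decidable type-checking. For this class of algebras, this answers the question left open in \cite{bjs08}. The same metatheory admits global shift hypotheses on functions and on families of types.

Several cases are not covered. Non-degeneracy excludes sorts whose elements are all definitionally equal, which seem to require a typed conversion. Condition (A2) excludes a polymorphic head function with its usual equation, and our algebraic families have no type parameters. We have not treated universe hierarchies or infinitely branching constructors. Finally, Proposition~\ref{p:local} does not rule out a prenex abstraction over hypotheses in the style of \cite{lw26}, and it would be useful to combine one with the decision procedures given here.

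\begin{thebibliography}{99}

\bibitem{bn98} F.~Baader and T.~Nipkow. \emph{Term Rewriting and All That}. Cambridge University Press, 1998.

\bibitem{coqmtu} B.~Barras, J.-P.~Jouannaud, P.-Y.~Strub and Q.~Wang. CoqMTU: a higher-order type theory with a predicative hierarchy of universes parametrized by a decidable first-order theory. In \emph{LICS}, 2011.

\bibitem{blanqui03} F.~Blanqui. Rewriting modulo in deduction modulo. In \emph{RTA}, 2003.

\bibitem{blanqui05} F.~Blanqui. Definitions by rewriting in the Calculus of Constructions. \emph{Mathematical Structures in Computer Science} 15, 2005.

\bibitem{bjs07} F.~Blanqui, J.-P.~Jouannaud and P.-Y.~Strub. Building decision procedures in the Calculus of Inductive Constructions. In \emph{CSL}, 2007. arXiv:0707.1266.

\bibitem{bjs08} F.~Blanqui, J.-P.~Jouannaud and P.-Y.~Strub. From formal proofs to mathematical proofs: a safe, incremental way for building in first-order decision procedures. In \emph{IFIP TCS}, 2008. arXiv:0804.3762.

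\bibitem{bocquet20} R.~Bocquet. Coherence of strict equalities in dependent type theories. arXiv:2010.14166, 2020.

\bibitem{tannen88} V.~Breazu-Tannen. Combining algebra and higher-order types. In \emph{LICS}, 1988.

\bibitem{cartmell86} J.~Cartmell. Generalised algebraic theories and contextual categories. \emph{Annals of Pure and Applied Logic} 32, 1986.

\bibitem{cls11} K.~Claessen, A.~Lilliestr\"om and N.~Smallbone. Sort it out with monotonicity. In \emph{CADE}, 2011.

\bibitem{ctw21} J.~Cockx, N.~Tabareau and T.~Winterhalter. The taming of the Rew: a type theory with computational assumptions. In \emph{POPL}, 2021.

\bibitem{gs66} S.~Ginsburg and E.~Spanier. Semigroups, Presburger formulas, and languages. \emph{Pacific Journal of Mathematics} 16, 1966.

\bibitem{hvw17} M.~Horbach, M.~Voigt and C.~Weidenbach. The universal fragment of Presburger arithmetic with unary uninterpreted predicates is undecidable. arXiv:1703.01212, 2017.

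\bibitem{js17} J.-P.~Jouannaud and P.-Y.~Strub. Coq without type casts: a complete proof of Coq Modulo Theory. In \emph{LPAR}, 2017.

\bibitem{lw26} Y.~Leray and T.~Winterhalter. Encode the cake and eat it too: controlling computation in type theory, locally. In \emph{POPL}, 2026.

\bibitem{mm82} E.~Mayr and A.~Meyer. The complexity of the word problems for commutative semigroups and polynomial ideals. \emph{Advances in Mathematics} 46, 1982.

\bibitem{minsky67} M.~Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.

\bibitem{strub10} P.-Y.~Strub. Coq Modulo Theory. In \emph{CSL}, 2010.

\bibitem{wb13} Q.~Wang and B.~Barras. Semantics of intensional type theory extended with decidable equational theories. In \emph{CSL}, 2013.

\bibitem{werner94} B.~Werner. \emph{Une th\'eorie des constructions inductives}. PhD thesis, Universit\'e Paris 7, 1994.

\end{thebibliography}

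\end{document}
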